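# The Composition Rate of Bayesian Differential Privacy under Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A database is usually analyzed many times, so a privacy notion needs a rule for combining the losses of separate releases. Differential privacy has tight rules of this kind. *Bayesian differential privacy* (BDP) also protects a record against adversaries who know how the records are correlated, but its worst-case loss under composition has not been determined. An additive rule has been claimed. We show that additivity fails, and we find the true rate for *arbitrary* correlations and *arbitrary* mechanisms.

Let $k$ mechanisms, each $\epsilon$-BDP, be applied adaptively to $n$ records. Their composition is $(k\epsilon+(n-1)k^2\epsilon^2/8)$-BDP, and the constant $1/8$ is optimal. If a failure probability $\delta$ is allowed, the worst-case loss is of order
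$$\epsilon\sqrt{k\ln(1/\delta)}+\big(e^{\Theta(\min\{\rho,\rho^2\})}-1\big)\ln(1/\delta),\qquad \rho=\epsilon\sqrt{kn},$$
provided that $\delta$ is small and $k,n$ are large. Thus about $1/(\epsilon^2n)$ releases are safe under every prior, and no more. The exponential growth in $\rho$ is caused by adaptivity: for mechanisms fixed in advance, the factor in parentheses is $O(\rho^2)$. The upper bounds build on the martingale argument by which Zhao related BDP to max-information in adaptive statistical learning.

## 1 Introduction

In most deployments of private data analysis, the curator answers a sequence of queries, each chosen after the earlier answers have been seen. For *differential privacy* (DP) [6], the cost of this practice is known exactly. A sequence of $k$ mechanisms that are each $\epsilon$-DP is $k\epsilon$-DP. Outside an event of probability $\delta$, the loss is only about $\epsilon\sqrt{k\ln(1/\delta)}$ [7], and adaptivity does not increase the worst case [9].

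When records are correlated, however, DP does not by itself limit what can be inferred about a person. *Bayesian differential privacy*, introduced by Yang *et al.* [17], does. It compares the output distributions under two values of one record, conditioned on any set of other records and averaged over the rest. It is an instance of the Pufferfish framework of Kifer and Machanavajjhala [10].

Composition is a long-standing obstacle to the use of such notions. For general Pufferfish privacy, a mechanism can leak nothing in one run and the whole database in several [1]. The positive results either restrict the prior, or require more of the mechanisms than the privacy notion itself [1, 8, 15, 16]. For BDP, Zhao [20] asked whether sequential composition holds and stated that the losses add up. We will see that two $0.1$-BDP mechanisms with independent coins can have a joint loss of almost $50$. So the basic question remains: *if all we know is that each mechanism is $\epsilon$-BDP, how private is their composition?*

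We answer this question with matching upper and lower bounds. Our starting point is an idea from a different paper of Zhao [19], on reusing a holdout set of correlated samples. If the records are revealed one at a time, BDP bounds the effect of each revelation on the likelihood of an output, whatever the correlations are. A martingale argument then shows that one output carries only about $\epsilon^2n$ nats about the database. The aim in [19] is generalization, and the repeated queries there are composed under ordinary DP.

We use the martingale to compare the real interaction with one in which the database is *redrawn before every query*. The redrawn interaction composes like DP. To handle adaptivity, we follow relative entropy across an $n\times k$ grid of records and rounds. For the lower bound, we use secret sharing to force an order on the information in the records, and then let the analyst amplify a small bias in stages.

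Section 2 gives the definitions and Section 3 states the results. Section 4 works out an example, and Section 5 contains the proofs. Section 6 discusses related work and Section 7 concludes. The main entropy inequality is established in the Appendix.

## 2 Preliminaries

All alphabets are finite, and no bound depends on their sizes. Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{TV}$ for total variation distance. Pinsker's inequality is $\mathrm{TV}\le\sqrt{D/2}$. A *sign* is a variable with values in $\{-1,1\}$.

### 2.1 Differential Privacy

A mechanism is a kernel $p(y\mid x)$ from databases $x=(x_1,\dots,x_n)$ to outputs, where $n\ge2$. It is $\epsilon$-DP if $p(y\mid x)\le e^{\epsilon}p(y\mid x')$ whenever $x$ and $x'$ differ in one record. We use two $\epsilon$-DP mechanisms on signs $z_1,z_2,\dots$.

- *Randomized response* on $z_j$ outputs a sign $y$ with probability proportional to $e^{\epsilon yz_j/2}$. Running it independently on every $z_j$ is still $\epsilon$-DP.
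- The *logistic mechanism* on $T=\sum_jw_jz_j$, for fixed signs $w_j$, outputs a sign $y$ with probability $e^{y\sigma T}/(2\cosh\sigma T)$. Here and below $\sigma=\epsilon/4$. The output has mean $\tanh(\sigma T)$. The log-probability is $2\sigma$-Lipschitz in $T$, and one flip changes $T$ by $2$.

### 2.2 Bayesian Differential Privacy

Let the database $X$ have an arbitrary prior $\mu$. The adversary $A(i,S)$ knows the records $X_S$ and attacks $X_i$, where $i\notin S$. A mechanism with output $Y$ is *$(\epsilon,\delta)$-BDP under $\mu$* if
$$\mathbb P[Y\in\mathcal Y\mid x_i,x_S]\le e^{\epsilon}\,\mathbb P[Y\in\mathcal Y\mid x_i',x_S]+\delta\tag{1}$$
for every adversary, every set $\mathcal Y$, and all values for which both conditioning events have positive probability. The case $\delta=0$ is the $\epsilon$-BDP of [17].

Under $\epsilon$-BDP, $\mathbb P[y\mid x_{\le j}]$ is within a factor $e^{\epsilon}$ of its average $\mathbb P[y\mid x_{<j}]$. Hence any two databases in the support of $\mu$ give $y$ probabilities within a factor $e^{2n\epsilon}$. In particular, an output is possible for all of these databases or for none. We discard impossible outputs.

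### 2.3 Adaptive Composition

A *$k$-fold adaptive composition* draws $X\sim\mu$ once. In round $t$ it draws $Y_t\sim p_t(\cdot\mid X,Y_{<t})$ with fresh coins. Its mechanisms are $\epsilon_t$-BDP if, for every fixed history $h$, the kernel $p_t(\cdot\mid\cdot,h)$ is $\epsilon_t$-BDP under $\mu$. The composition is *non-adaptive* if no kernel depends on $h$.

We write $P_{XY}$ for the joint law of $X$ and the transcript $Y=(Y_1,\dots,Y_k)$, and $P$ for the law of $Y$. The *redrawn transcript* has the law
$$Q(y)=\prod_{t=1}^kq_t(y_t\mid y_{<t}),\qquad q_t(\cdot\mid h)=\sum_x\mu(x)\,p_t(\cdot\mid x,h).$$
This is what the analyst would see if each round used a new sample from $\mu$.

## 3 The Results

The upper bounds below hold for each prior, and hence also when privacy is required for a whole family of priors. We begin with the case $\delta=0$.

**Theorem 1.** *Under any prior, an adaptive composition of $\epsilon_t$-BDP mechanisms is $\epsilon'$-BDP for*
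$$\epsilon'=s+(n-1)\min\{s^2/8,\;2s\},\qquad s=\textstyle\sum_t\epsilon_t.$$
*Conversely, if $k$ is even and the $\epsilon_t$ are equal, no number below $\max\{s,(n-1)\ln\cosh(s/2)\}$ can replace $\epsilon'$. This is so even for non-adaptive compositions and priors of full support.*

The upper bound is proved in Section 5.2 and the converse in Section 4. They agree up to an absolute factor for all $s$ and $n$. Since $\ln\cosh(s/2)=s^2/8-O(s^4)$, the constant $1/8$ is optimal.

We next give the advanced composition theorem. From now on all $\epsilon_t$ equal $\epsilon$, and
$$\rho=\epsilon\sqrt{kn},\qquad L=\ln(1/\delta),\qquad
\Gamma=\begin{cases}\exp(3\min\{\rho,\rho^2\})&\text{for adaptive compositions,}\\ 1+7\rho^2&\text{for non-adaptive compositions.}\end{cases}$$

**Theorem 2.** *Let $k\epsilon^2\le1/4$ and $0<\delta<1$. Under any prior, a $k$-fold composition of $\epsilon$-BDP mechanisms is $(\epsilon',\delta)$-BDP for*
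$$\epsilon'=\epsilon\sqrt{2kL}+2(\Gamma-1)(L+1).$$

Theorem 2 is proved in Section 5.3. The first term is the familiar one for DP, and the second is the price of correlation. The hypothesis on $k\epsilon^2$ excludes only a range in which even independent records can suffer a constant loss. Both terms are necessary, and so is the change from $\rho^2$ to $\rho$ in the exponent.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that $\delta\le\min\{c,k\epsilon^2\}$ and $\min\{k,n\}\ge e^{\rho}L/c$. Then, under some prior, some $k$-fold adaptive composition of $\epsilon$-BDP mechanisms is not $(\epsilon',\delta)$-BDP for*
$$\epsilon'=c\Big[\epsilon\sqrt{kL}+\big(e^{c\min\{\rho,\rho^2\}}-1\big)L\Big].$$
*For $\rho\le1$, the composition can be taken non-adaptive and the prior of full support.*

Theorem 3 is proved in Section 5.4. Together with the non-adaptive case of Theorem 2, it shows that adaptivity can raise the loss from $O(\rho^2L)$ to $e^{\Omega(\rho)}L$. The two theorems also determine how a curator must divide a budget.

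**Corollary 1.** *Let $1/n\le\epsilon'\le1$, $\delta\le n^{-3}$ and $\min\{k,n\}\ge CL$, for a large absolute constant $C$. The largest $\epsilon$ for which every $k$-fold adaptive composition of $\epsilon$-BDP mechanisms, under every prior, is $(\epsilon',\delta)$-BDP is $\Theta\big(\sqrt{\epsilon'/(knL)}\big)$.*

*Proof.* Choose $\epsilon$ so that $\rho^2L=a\epsilon'$. For a small constant $a$, Theorem 2 gives the loss $\sqrt{2a\epsilon'/n}+O(a\epsilon')\le\epsilon'$. For $a=c^{-2}$ and large $C$, we have $\rho\le1$ and $\delta\le n^{-3}\le k\epsilon^2$. Then Theorem 3 applies and rules out the loss $c^2\rho^2L=\epsilon'$. Increasing $\epsilon$ only enlarges the class of mechanisms. ∎

For comparison, the factor $e^{2n\epsilon}$ of Section 2.2 and the composition theorem of [7] permit about $1/(\epsilon^2n^2)$ releases. Theorem 2 permits $n$ times as many. For instance, the Wasserstein mechanism of Song *et al.* [16] attains $\epsilon$-BDP with Laplace noise of scale $W/\epsilon$, where $W$ is a sensitivity that depends on the query and the prior. By Theorem 2, a rounded and clipped version of it answers $k$ adaptive queries with noise $O(W\sqrt{knL/\epsilon'})$. For counts with $W=O(1)$ and constant $\epsilon'$, this is $o(n)$ as long as $k=o(n/L)$. The bound through [7] already requires noise of order $n$ for two queries.

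Theorem 2 rests on the following comparison between the real and redrawn transcripts.

**Theorem 4.** *Let $k\epsilon^2\le1/4$, and consider a $k$-fold composition of $\epsilon$-BDP mechanisms under a prior on $N\le n$ records. Every law $R$ of $(X,Y)$, with marginal $R_Y$, satisfies*
$$D(R_Y\|Q)+\tfrac12\le\Gamma\Big(D(R\|P_{XY})+\tfrac12\Big).$$

Theorem 4 is proved in the Appendix.

## 4 An Example of Composition

For $0<\eta<1$, define a prior $\mu_\eta$ of full support as follows. The record $X_1$ is a fair sign. Given $X_1$, the records $X_j=(A_j,B_j)$ for $j\ge2$ are independent pairs of signs with
$$\mathbb P[A_j=a,\,B_j=b\mid X_1]=(1+\eta X_1ab)/4.$$

Given any set of records, the signs $A_j$ outside that set are independent and fair, because this is so for either value of $X_1$. Therefore *every $\epsilon$-DP mechanism of $(A_2,\dots,A_n)$ is $\epsilon$-BDP under $\mu_\eta$*. The same holds for $(B_2,\dots,B_n)$.

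Run randomized response on all the $A_j$ in each of $k/2$ rounds, and on all the $B_j$ in the other $k/2$ rounds. Put $s=k\epsilon$. Given $X_1=\pm1$, the probability that every reported sign is $1$ is proportional to
$$\big(\mathbb E\,e^{s(A_2+B_2)/4}\big)^{n-1}=\big(\cosh^2(s/4)\pm\eta\sinh^2(s/4)\big)^{n-1}.$$
As $\eta\to1$, the log-ratio of these two probabilities tends to $(n-1)\ln\cosh(s/2)$. The loss $s$ is attained by repeating randomized response on one of $n$ independent fair signs. This proves the converse in Theorem 1.

For a numerical instance, take $n=10{,}001$, $k=2$ and $\epsilon=0.1$. An additive rule would promise a loss of $0.2$. The true worst case lies between $49.9$ and $50.2$.

## 5 Proofs

### 5.1 Useful Lemmas

Lemmas 1–3 serve the upper bounds, and Lemmas 4–6 serve the lower bound.

Consider a composition under a prior $\mu$ on $N$ records. With the history $h$ held fixed, define
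$$p_t^j(y)=\mathbb E_\mu\big[p_t(y\mid X,h)\,\big|\,X_{\le j}\big],\qquad r_{j,t}=p_t^j(y)/p_t^{j-1}(y).$$
As $j$ runs from $0$ to $N$, this is a Doob martingale from $q_t(y\mid h)$ to $p_t(y\mid X,h)$. The martingale in [19] is that of the log-likelihood. We use the likelihood itself, since its increments are what (1) controls directly.

**Lemma 1.** *Fix $h$ and $X_{<j}$.*

*(a) For each $y$, the ratio $r_{j,t}$ has mean $1$ over $X_j\sim\mu(\cdot\mid X_{<j})$, and any two of its values are within a factor $e^{\epsilon_t}$.*

*(b) For each $X_j$, it has mean $1$ over $y\sim p_t^{j-1}$.*

*Proof.* Part (a) is the tower property together with (1) for the adversary $A(j,\{1,\dots,j-1\})$. Part (b) says that $p_t^j$ sums to $1$. ∎

The next lemma is the standard estimate for bounded-range variables; compare [3].

**Lemma 2.** *Let $r>0$ have mean $1$, and let $\ln r$ lie in an interval of length $\epsilon$. Then $\mathbb E\ln r\ge-\epsilon^2/8$, and $\ln\mathbb E\,r^\lambda\le\lambda(\lambda-1)\epsilon^2/8$ for $\lambda\ge1$.*

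*Proof.* The second derivative of $\ln\mathbb E\,r^\lambda$ is a variance of $\ln r$ under a tilted law, so it is at most $\epsilon^2/4$. Thus $\ln\mathbb E\,r^\lambda-\lambda(\lambda-1)\epsilon^2/8$ is concave, and it vanishes at $0$ and $1$. It is therefore nonpositive for $\lambda\ge1$, and its derivative at $0$ is nonnegative. ∎

**Lemma 3.** *With $s=\sum_t\epsilon_t$, every possible transcript satisfies $|\ln(P(y)/Q(y))|\le Ns$ and*
$$-\frac N8\sum_t\epsilon_t^2\;\le\;\ln\frac{P(y)}{Q(y)}\;\le\;\frac N8\Big(s^2-\sum_t\epsilon_t^2\Big).$$

*Proof.* Fixing $y$ fixes all the histories, and $P(y)/Q(y)=\mathbb E_\mu\prod_j\prod_tr_{j,t}$. Consider $\ln\mathbb E[\prod_tr_{j,t}\mid X_{<j}]$. It lies in $[-s,s]$ by Lemma 1(a). By Jensen's inequality and Lemma 2, it is at least $-\sum_t\epsilon_t^2/8$. By Hölder's inequality with exponents $s/\epsilon_t$ and Lemma 2, it is at most $\sum_t(s/\epsilon_t-1)\epsilon_t^2/8$. (Rounds with $\epsilon_t=0$ have $r_{j,t}=1$ and are omitted.) Now integrate out $X_N,X_{N-1},\dots,X_1$ in turn. ∎

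**Lemma 4.** *Let $V$ be a sum of $N$ independent fair signs, and let $2\sqrt N\le u\le N/2$. Then $\mathbb P[u\le V\le3u]\ge e^{-6u^2/N}$.*

*Proof.* Change the mean of each sign to $2u/N$. The new law has relative entropy at most $4u^2/N$ with respect to the old one. By Chebyshev's inequality, it gives the event probability at least $3/4$. If $p$ is the old probability, data processing yields $\frac34\ln(1/p)\le4u^2/N+\ln2$. Now use $u^2/N\ge4$. ∎

**Lemma 5.** *Let $d$ be odd. A sum $V$ of $d$ independent fair signs has $\mathbb E|V|\ge\sqrt{d/2}$. The mean $\mathrm{Maj}_d(\theta)$ of the majority of $d$ independent signs of mean $\theta$ is increasing in $\theta$, and it is at least $\theta\sqrt{d/8}$ for $0\le\theta\le1/\sqrt d$.*

*Proof.* Write $d=2a+1$. Differentiation gives $\mathrm{Maj}_d'(\theta)=d\binom{2a}a4^{-a}(1-\theta^2)^a$, and $\mathrm{Maj}_d'(0)=\mathbb E|V|$. The case $a=0$ is clear. For $a\ge1$, use $\binom{2a}a4^{-a}\ge1/(2\sqrt a)$ and $(1-\theta^2)^a\ge1-a\theta^2\ge1/2$. ∎

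The last lemma uses Shamir's secret sharing [14] to reduce all the adversaries $A(i,S)$ to a single chain.

**Lemma 6.** *There is a prior on $n$ records, and a vector $z=(z_1,\dots,z_n)$ of independent fair signs determined by the database, with the following property. For every $S$, the records $X_S$ determine $z_1,\dots,z_{|S|}$ and are independent of the remaining signs.*

*Under this prior, a mechanism $p(y\mid z)$ is $\epsilon$-BDP provided that, for all $j$ and $y$, flipping $z_j$ changes $\mathbb E[p(y\mid z)\mid z_{\le j}]$ by a factor of at most $e^\epsilon$.*

*Proof.* Work in a field of prime order greater than $n$. Independently for each $j$, draw a fair sign $z_j$ and a uniformly random polynomial $F_j$ of degree less than $j$ with $F_j(0)=z_j$. Put $X_i=(F_1(i),\dots,F_n(i))$. If $j\le|S|$, the values of $F_j$ on $S$ determine $z_j$. If $j>|S|$, they are uniform whatever $z_j$ is. This proves the first claim.

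In (1), the two conditioning events fix the same signs $z_{\le|S|}$. Each of them also fixes $z_{|S|+1}$, and leaves the later signs independent and fair. This proves the second claim. ∎

### 5.2 Proof of Theorem 1

Fix an adversary $A(i,S)$ and values $x_S,x_i,x_i'$ as in (1). Let $\nu$ and $\nu'$ be the laws of the other $N=n-1-|S|$ records, given $(x_i,x_S)$ and $(x_i',x_S)$ respectively.

With these values plugged in, each mechanism is still $\epsilon_t$-BDP under $\nu$ and under $\nu'$. Indeed, an adversary $A(j,S')$ for these priors is the adversary $A(j,S'\cup S\cup\{i\})$ for $\mu$.

Let $P,Q$ be the laws of the real and redrawn transcripts under $\nu$, and let $P',Q'$ be those under $\nu'$. We must compare $P$ with $P'$. We have
$$\ln\frac P{P'}=\ln\frac PQ+\ln\frac Q{Q'}+\ln\frac{Q'}{P'}.\tag{2}$$
By (1) for $A(i,S)$, every history satisfies
$$|\ln(q_t/q_t')|\le\epsilon_t.\tag{3}$$
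So the middle term of (2) is at most $s$. By Lemma 3, the other two terms add up to at most $Ns^2/8$, and also to at most $2Ns$. ∎

### 5.3 Proof of Theorem 2

Keep the notation of Section 5.2, and let $O=\{y:\ln(P(y)/P'(y))>\epsilon'\}$. It suffices to show that $P(O)\le\delta$.

Suppose otherwise. Let $R$ be the joint law of the records and the transcript under $\nu$, conditioned on $Y\in O$. Then
$$D(R\|P_{XY})=D(R_Y\|P)=\ln(1/P(O))<L.$$
We bound the $R$-mean of each term of (2). Put $G=(\Gamma-1)(L+\frac12)$.

For the first term, Theorem 4 applied to $\nu$ gives
$$\mathbb E_R\ln(P/Q)=D(R_Y\|Q)-D(R_Y\|P)\le G.$$
In particular, $D(R_Y\|Q)\le L+G$.

For the second term, fix a history $h$. By (3), the function $\ln(q_t/q_t')$ lies in an interval of length $2\epsilon$. By Lemma 2 with $r=q_t'/q_t$, its mean under $q_t$ is at most $\epsilon^2/2$. By Pinsker's inequality, its mean under $R(Y_t\mid h)$ is therefore at most
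$$\epsilon^2/2+\epsilon\sqrt{2D\big(R(Y_t\mid h)\,\|\,q_t\big)}.$$
Average over $h$ and sum over $t$. The Cauchy–Schwarz inequality and the chain rule give
$$\mathbb E_R\ln(Q/Q')\le\frac{k\epsilon^2}2+\epsilon\sqrt{2k(L+G)}\le\epsilon\sqrt{2kL}+k\epsilon^2+G.$$

The third term is at most $Nk\epsilon^2/8$ for every transcript, by Lemma 3.

Since $k\epsilon^2(1+N/8)\le\rho^2\le\Gamma-1$, the three bounds add up to
$$\mathbb E_R\ln(P/P')\le\epsilon\sqrt{2kL}+2G+(\Gamma-1)=\epsilon'.$$
But $\ln(P/P')>\epsilon'$ on the support of $R$, which is a contradiction. ∎

### 5.4 Proof of Theorem 3

We give one construction for the first term of $\epsilon'$ and two for the second. The theorem follows by using the construction for the larger term. Since $c$ is small, $L$ exceeds any constant that we need, and $k$ and $n$ exceed any constant multiple of $e^\rho L$ that we need. Unused rounds output a constant.

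The adversary is always $A(1,\emptyset)$, and $P,P'$ denote the laws of the transcript under two values of $X_1$. In the first two steps we find a set $O$ and a number $\lambda$ such that
$$P\ge e^\lambda P'\text{ on }O,\qquad P(O)\ge\delta^{1/4}/2.\tag{4}$$
If also $\lambda\ge\delta^{2/3}$, then
$$P(O)-e^{\lambda/2}P'(O)\ge P(O)(1-e^{-\lambda/2})\ge\delta^{11/12}/8>\delta,$$
so the composition is not $(\lambda/2,\delta)$-BDP.

**Step 1: the term $\epsilon\sqrt{kL}$.** Let the records be independent fair signs, and run randomized response on $X_1$ in every round. If $V$ is the sum of the outputs, then $P/P'=e^{\epsilon V}$.

Take $u=\sqrt{kL/24}$ and $O=\{V\ge u\}$. Given $X_1=1$, the outputs are biased towards $1$, so Lemma 4 gives $P(O)\ge\delta^{1/4}$. Hence (4) holds with $\lambda=\epsilon u\ge\epsilon\sqrt k\ge\delta^{1/2}$.

**Step 2: the second term for $\rho\le512$.** First let $\rho\le1/5$. Use the prior $\mu_{1/2}$ of Section 4, and put
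$$N=n-1,\qquad k'=\lfloor k/2\rfloor,\qquad\alpha=k'\sigma^2N.$$
Then $\rho^2/96\le\alpha\le\rho^2/32\le1/576$.

Run the logistic mechanism $k'$ times on $T_A=\sum_jA_j$ and $k'$ times on $T_B=\sum_jB_j$. Each run is $\epsilon$-BDP by Section 4. Let $V_1,V_2$ be the sums of the two sets of outputs, and let $v_l=\sigma V_l$. Given $X_1=\pm1$, a transcript has probability
$$4^{-k'}\,\mathbb E_\pm\Big[e^{v_1T_A+v_2T_B}\big(\cosh(\sigma T_A)\cosh(\sigma T_B)\big)^{-k'}\Big].\tag{5}$$

Take $u=\sqrt{k'L/48}$ and $O=\{u\le V_1,V_2\le3u\}$. By Jensen's inequality and $\ln\cosh x\le x^2/2$, the quantity (5) is at least $4^{-k'}e^{-\alpha}$. Lemma 4 then gives $P(O)\ge e^{-\alpha}\delta^{1/4}\ge\delta^{1/4}/2$.

Now fix a transcript in $O$. Put $v=\sigma u$, so that $Nv^2=\alpha L/48$ and $v\le1$. Put $\tau_l=\tanh v_l\ge v/2$, and
$$Z_\pm=\mathbb E_\pm\,e^{v_1T_A+v_2T_B}=(\cosh v_1\cosh v_2)^N(1\pm\tau_1\tau_2/2)^N.$$
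Then $\ln(Z_+/Z_-)\ge N\tau_1\tau_2\ge Nv^2/4$. Also $P'(y)\le4^{-k'}Z_-$ by (5).

To bound $P(y)$ from below, tilt $\mathbb E_+$ by $e^{v_1T_A+v_2T_B}/Z_+$. The pairs remain independent. The mean of $A_j$ becomes $(\tau_1+\tau_2/2)/(1+\tau_1\tau_2/2)\in[0,6v]$, and similarly for $B_j$. So $T_A^2$ and $T_B^2$ each have mean at most $N+36N^2v^2$. Jensen's inequality under the tilted law gives
$$P(y)\ge4^{-k'}Z_+\exp\big(-\alpha(1+36Nv^2)\big).$$
Consequently, for $L\ge768$,
$$\ln\frac{P(y)}{P'(y)}\ge\alpha\Big(\frac L{192}-1-\frac{3\alpha L}4\Big)\ge\frac{\alpha L}{384}.$$

Thus (4) holds with $\lambda=\alpha L/384=\Omega(\rho^2L)$. If $\lambda\ge\delta^{2/3}$, we are done. Otherwise $\lambda<\delta^{1/2}\le\epsilon\sqrt k$, and Step 1 already gives a loss of order $\rho^2L$.

For $1/5<\rho\le512$, decrease $\epsilon$ until $\rho=1/5$. The construction then gives $\lambda=\Omega(L)$, which suffices in this range.

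**Step 3: the second term for $\rho>512$.** Use the prior of Lemma 6. Let $J$ be an interval of indices, let $T=\sum_{j\in J}w_jz_j$ for fixed signs $w_j$, and let $f\in\{-1,0,1\}$ be a function of the signs that precede $J$. Write $\mathsf M(f,T)$ for the mechanism that outputs a sign with mean $f\tanh(\sigma T)$.

This mechanism satisfies the condition of Lemma 6:

- For $j$ before $J$, the conditional probability of either output is $1/2$, because $T$ is symmetric and independent of the preceding signs.
- For $j\in J$, flipping $z_j$ leaves $f$ unchanged. For each value of $f$, the mechanism is logistic or a fair coin.
- For $j$ after $J$, the mechanism ignores $z_j$.

So $\mathsf M(f,T)$ is $\epsilon$-BDP, however sensitive $f$ is. An analyst who has made $T$ large can use it to read $f$, and can then make the next such sum larger still.

Set
$$m=\lfloor\rho/512\rfloor,\qquad M=\big\lfloor\min\{k,n-1\}/m\big\rfloor.$$
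Since $m4^m\le e^\rho$, the hypothesis gives $M\ge700\cdot4^mL$. Let $g$ and $d$ be the largest odd integers not exceeding $(n-1)/(mM)$ and $k/(mM)$ respectively. Put $n'=Mg$ and $k'=Md$. The largest odd integer not exceeding $x\ge1$ is at least $x/3$, so
$$128\le\frac\rho{4m}\le\epsilon\sqrt{n'k'}\le\frac\rho m\le1024.\tag{6}$$

After the index $1$, place intervals $J_m,J_{m-1},\dots,J_1$ of length $n'$, in this order. Divide each interval into $M$ groups of size $g$. For a group $H$, write $z(H)=\sum_{j\in H}z_j$. Finally, write $T_l=\sum_{j\in J_l}w_jz_j$, where the signs $w_j$ are chosen as follows.

> **Algorithm 1.** An analyst that amplifies a bias.
>
> 1. Set $w_j=1$ for $j\in J_1$.
> 2. For $l=1,\dots,m-1$ and each group $H$ of $J_{l+1}$: run $\mathsf M(\operatorname{sign}z(H),T_l)$ a total of $d$ times, and set every $w_j$ with $j\in H$ to the majority of the outputs.
> 3. Run $\mathsf M(\mathbf 1[z_1=1],T_m)$ a total of $k'$ times, and let $V$ be the sum of the outputs.

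The algorithm uses $mk'\le k$ rounds. Each history fixes the signs $w_j$ used in the next round, so all the mechanisms are $\epsilon$-BDP. The record $X_1$ determines $z_1$ and is independent of the other signs. Let $P$ and $P'$ correspond to values of $X_1$ with $z_1=1$ and $z_1=-1$.

Define
$$u_l=2^{l-1}\sqrt{n'L/24},\qquad\theta_l=\epsilon u_l/8.$$
By (6),
$$(\sigma u_m)^2d=\frac{\epsilon^2n'k'\,4^mL}{1536\,M}\le1.$$
Since $\tanh x\ge x/2$ on $[0,1]$, the event $T_l\ge u_l$ therefore implies $\tanh(\sigma T_l)\ge\theta_l$. Moreover $\theta_l\le1/\sqrt d$.

By Lemma 4, $T_1\ge u_1$ with probability at least $\delta^{1/4}$.

Now let $l<m$. Condition on the signs in $J_1,\dots,J_l$ and on the outputs before stage $l$, and suppose that $T_l\ge u_l$. The signs in $J_{l+1}$ have not been used, so they are still independent and fair. We have
$$T_{l+1}=\sum_H|z(H)|\,\xi_H,$$
where $\xi_H$ is the majority for $H$ multiplied by $\operatorname{sign}z(H)$. Each $\xi_H$ is the majority of $d$ independent signs of mean $\tanh(\sigma T_l)$. The $\xi_H$ are independent of one another and of the signs in $J_{l+1}$. By Lemma 5 and (6),
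$$\mathbb E\,T_{l+1}\ge M\sqrt{g/2}\;\theta_l\sqrt{d/8}=\frac{\epsilon\sqrt{n'k'}}{32}\,u_l\ge4u_l,\qquad\operatorname{Var}T_{l+1}\le n'.$$
By Chebyshev's inequality and $u_1^2\ge4n'$, the probability that $T_{l+1}<u_{l+1}$ is at most $n'/(4u_l^2)\le4^{-l-1}$. These probabilities sum to at most $1/12$.

For the last stage, put $v=k'\theta_m/2$. By (6),
$$\frac{v^2}{k'}=\frac{\epsilon^2n'k'\,4^{m-1}L}{24\cdot256}\ge\frac23\,4^mL.$$
If $z_1=1$ and $T_m\ge u_m$, then $V$ has mean at least $2v$ and variance at most $k'$. So $V<v$ with probability at most $k'/v^2\le1/12$. Altogether,
$$P(V\ge v)\ge\tfrac56\delta^{1/4}\ge2\delta.$$
If $z_1=-1$, the last $k'$ outputs are fair coins, and Hoeffding's inequality gives $P'(V\ge v)\le\exp(-4^mL/3)$.

Hence $(\epsilon',\delta)$-BDP forces $\delta\le\exp(\epsilon'-4^mL/3)$. That is,
$$\epsilon'\ge(4^m/3-1)L\ge4^mL/12\ge e^{\rho/400}L/48.\qquad∎$$

## 6 Related Work

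For DP, Dwork *et al.* [7] proved advanced composition, and Kairouz *et al.* [9] found the optimal bound, which non-adaptive mechanisms attain. Dong *et al.* [4] showed that adaptivity does affect the optimal bound for bounded-range mechanisms.

Kifer and Machanavajjhala [10] observed that Pufferfish privacy need not compose, and gave conditions under which it does. Song *et al.* [16] and Song and Chaudhuri [15] proved composition theorems for the Markov quilt mechanism. Ghosh and Kleinberg [8] converted DP into inferential privacy under weak correlations, so that one can compose under DP and convert afterwards. Zhang *et al.* [18] studied the extra loss that dependence between outputs causes in composition. Most recently, Bai *et al.* [1] identified the DP-style conditions that must be added to Pufferfish privacy to obtain linear composition. We add no condition, and determine the rate that BDP alone guarantees.

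Zhao [20] states additive composition for BDP. Section 4 shows that this cannot hold if the mechanisms are only assumed to use independent coins. It does hold for the redrawn transcripts, by (3), and the difference is accounted for by the outer terms of (2).

Dwork *et al.* [5] bounded the max-information of a pure DP mechanism by about $\epsilon^2n$ on independent records, and Rogers *et al.* [13] treated approximate DP. Zhao [19] proposed the martingale that carries the pure bound over to BDP and correlated records. Lemmas 1 and 3 develop that idea. Comparing an interaction with one that does not depend on the realized sample is also the theme of typical stability [2], and Rapoport *et al.* [12] proved limits on adaptive analysis when only concentration of the queries is assumed. Our proof uses the record-by-record martingale, and not just the concentration that it implies, to obtain the exponent $\rho$. The method of conditioning on a bad event and applying the chain rule with Pinsker's inequality goes back to Marton [11].

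## 7 Conclusion

Bayesian differential privacy composes under arbitrary correlations, though not additively. The loss is governed by $\rho=\epsilon\sqrt{kn}$. Correlation adds a term of order $\rho^2\ln(1/\delta)$ while $\rho\le1$, and beyond that point an adaptive analyst can make the loss grow exponentially in $\rho$.

We have not determined the constant in that exponent. Also, the prior that we use for large $\rho$ does not have full support, and we do not know whether exponential growth can occur with full support. Neither point affects Theorem 1 or Corollary 1.

## Appendix

### A.1 Establishing Theorem 4 for Adaptive Compositions

Write $D=D(R\|P_{XY})$, which we may assume to be finite. Expectations and mutual informations below are taken under $R$. The kernels $p_t^j$ and ratios $r_{j,t}$ of Section 5.1 are evaluated at $h=Y_{<t}$, and $r_{j,t}$ at $y=Y_t$. Define
$$\begin{aligned}
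a_{j,t}&=\mathbb E\,D\big(R(X_j\mid X_{<j},Y_{\le t})\,\big\|\,\mu(X_j\mid X_{<j})\big),&&1\le j\le N,\ 0\le t\le k,\\
b_{j,t}&=\mathbb E\,D\big(R(Y_t\mid X_{\le j},Y_{<t})\,\big\|\,p_t^j\big),&&0\le j\le N,\ 1\le t\le k.
\end{aligned}$$
Thus $a_{j,t}$ measures the bias of record $j$ after $t$ rounds, and $b_{j,t}$ measures the bias of output $t$ given $j$ records. By the chain rule,
$$D=\sum_ja_{j,0}+\sum_tb_{N,t},\qquad D(R_Y\|Q)=\sum_tb_{0,t}.\tag{7}$$
So we know the total on two sides of the grid, and must bound it on a third.

**One cell of the grid.** For $j,t\ge1$, put $I_{j,t}=I(X_j;Y_t\mid X_{<j},Y_{<t})$ and $\gamma_{j,t}=\mathbb E\ln r_{j,t}$. Expanding the logarithms in the definitions gives
$$a_{j,t}=a_{j,t-1}+I_{j,t},\qquad b_{j-1,t}=b_{j,t}-I_{j,t}+\gamma_{j,t}.\tag{8}$$
We claim that
$$\gamma_{j,t}\le\epsilon\sqrt{I_{j,t}}+\epsilon\sqrt{2\,a_{j,t-1}\,b_{j-1,t}}.\tag{9}$$

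Fix $X_{<j}$ and $Y_{<t}$. Let $\pi$ be the conditional law of $(X_j,Y_t)$ under $R$, with marginals $\pi_1$ and $\pi_2$. Put $\mu_j=\mu(X_j\mid X_{<j})$, $q=p_t^{j-1}$, and $\phi(x,y)=r_{j,t}-1$.

By Lemma 1, $\phi$ has mean zero in $x$ under $\mu_j$ for each $y$, and mean zero in $y$ under $q$ for each $x$. Hence
$$\mathbb E_\pi\phi=\sum_y\pi_2(y)\sum_x\big(\pi(x\mid y)-\pi_1(x)\big)\phi(x,y)+\sum_y\big(\pi_2(y)-q(y)\big)\sum_x\big(\pi_1(x)-\mu_j(x)\big)\phi(x,y).$$

For fixed $y$, the smallest value of $r_{j,t}$ is at most $1$. So the values of $\phi(\cdot,y)$ lie in an interval of length $e^\epsilon-1$, which is at most $\sqrt2\,\epsilon$ because $\epsilon\le1/2$. Since $\ln r_{j,t}\le\phi$, we obtain
$$\mathbb E_\pi\ln r_{j,t}\le\sqrt2\,\epsilon\Big[\mathbb E_{y\sim\pi_2}\mathrm{TV}\big(\pi(\cdot\mid y),\pi_1\big)+2\,\mathrm{TV}(\pi_2,q)\,\mathrm{TV}(\pi_1,\mu_j)\Big].$$
Apply Pinsker's inequality to the three distances. Then average over $(X_{<j},Y_{<t})$, using the Cauchy–Schwarz inequality. This proves (9).

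**Summing over the grid.** Take weights $1=\omega_0\ge\omega_1\ge\dots\ge\omega_k>0$ and a number $K\le k$ such that
$$\sum_{t=\tau+1}^k\omega_t\le K\omega_\tau\qquad(0\le\tau\le k).$$
Put $\bar b_j=\sum_t\omega_tb_{j,t}$ and $\bar I_j=\sum_t\omega_tI_{j,t}$, with sums over $1\le t\le k$. The first identity in (8) gives
$$\sum_t\omega_ta_{j,t-1}=\sum_t\omega_t\Big(a_{j,0}+\sum_{1\le\tau<t}I_{j,\tau}\Big)\le K(a_{j,0}+\bar I_j).$$

Insert (9) into the second identity in (8), and use $\epsilon\sqrt I\le I/2+\epsilon^2/2$. Multiply by $\omega_t$ and sum over $t$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\bar b_{j-1}&\le\bar b_j-\tfrac12\bar I_j+\tfrac12K\epsilon^2+\epsilon\sqrt{2K(a_{j,0}+\bar I_j)\,\bar b_{j-1}}\\
&\le\bar b_j+\tfrac12a_{j,0}+\tfrac12K\epsilon^2+K\epsilon^2\,\bar b_{j-1}.
\end{aligned}$$
The mutual information has cancelled. Rearranging,
$$(1-K\epsilon^2)\big(\bar b_{j-1}+\tfrac12\big)\le\bar b_j+\tfrac12+\tfrac12a_{j,0}.$$
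Since $K\epsilon^2\le1/4$, we have $(1-K\epsilon^2)^{-1}\le e^{2K\epsilon^2}$. Iterate from $j=N$ down to $j=1$ and use (7):
$$D(R_Y\|Q)+\tfrac12\le\frac{\bar b_0+\frac12}{\omega_k}\le\frac{e^{2K\epsilon^2n}}{\omega_k}\Big(D+\tfrac12\Big).\tag{10}$$

If $\rho\le1$, choose $\omega_t=1$ and $K=k$. The factor in (10) is then $e^{2\rho^2}$. If $\rho>1$, choose $\omega_t=e^{-\rho t/k}$ and $K=k/\rho$. The factor is then $e^{3\rho}$. ∎

### A.2 Establishing Theorem 4 for Non-Adaptive Compositions

For $\rho\le1$, the factor $e^{2\rho^2}$ just obtained is at most $1+7\rho^2$. So let $\rho>1$.

The ratio $r_{j,t}$ now depends only on $X$ and $Y_t$. We may therefore apply (8) and (9) to each round separately, as a one-round composition, with the marginal law of $(X,Y_t)$ under $R$. In other words, we redefine $b_{j,t}$ and $I_{j,t}$ without conditioning on $Y_{<t}$, and $a_{j,0}$ takes the place of $a_{j,t-1}$ in (9). Set
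$$G_t=\sum_j\Big(\epsilon\sqrt{I_{j,t}}+\epsilon\sqrt{2a_{j,0}\,b_{j-1,t}}\Big)\ge\sum_j\gamma_{j,t}.$$

Summing the second identity in (8) from $j$ to $N$ gives
$$b_{j-1,t}+\sum_{l\ge j}I_{l,t}\le b_{N,t}+G_t\qquad(1\le j\le N).$$
Also $\sum_ja_{j,0}\le D$. By the Cauchy–Schwarz inequality,
$$G_t\le\epsilon\sqrt{N(b_{N,t}+G_t)}\,\big(1+\sqrt{2D}\big)\le\tfrac12(b_{N,t}+G_t)+\epsilon^2N(1+2D).$$
Hence $G_t\le b_{N,t}+4\epsilon^2N(D+\frac12)$.

Under $P_{XY}$, the outputs are independent given $X$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies, so $\sum_tb_{N,t}\le D$. Finally, by data processing,
$$D(R_Y\|Q)\le D(R\,\|\,\mu\otimes Q)=D+\sum_{j,t}\gamma_{j,t}\le2D+4\rho^2\big(D+\tfrac12\big).$$
This gives the factor $2+4\rho^2\le1+7\rho^2$. ∎
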